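# Non-stationary value iteration with arbitrarily slow, non-oscillating parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study undiscounted value iteration for finite Markov Decision Problems whose parameters converge without oscillation but at an arbitrary speed, for instance monotonically along an analytic arc.

The basic result concerns semi-algebraic families of operators that are nonexpansive in a polyhedral norm and Lipschitz in their parameters. These include the operators of decision problems and of finite zero-sum stochastic games. If the limit operator has a bounded orbit, late products are described by finitely many non-linear semigroups, each running on its own clock. Hence every bounded trajectory is asymptotically periodic, and finitely many series decide which of finitely many limit maps arises.

Boundedness is established for the relative values of weakly communicating models and, after centering, for multichain models with exact transition probabilities. Finally, we treat arbitrary multichain models and perfect information games whose parameters are Hardy field functions of the iteration index. There a single stationary policy is optimal up to a constant for all horizons, and the difference between the value and its return is asymptotically periodic.

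KEY WORDS & PHRASES: *non-stationary value iteration; multichain models; multiple time scales; non-linear semigroups; Hardy fields.*

## 1. INTRODUCTION AND SUMMARY

We study value iteration for an undiscounted Markov Decision Problem (MDP) when each iteration uses only the current approximations of the parameters. The state space is $\Omega=\{1,\dots,N\}$, and state $i$ has a finite set $K(i)$ of alternatives. With rewards $q_i^k(n)$ and transition probabilities $P_{ij}^k(n)$, the scheme is

$$x(n+1)=Q(n)x(n),\qquad Q(n)x_i=\max_{k\in K(i)}\Big[q_i^k(n)+\sum_jP_{ij}^k(n)x_j\Big].\tag{1.1}$$

The vector $\theta(n)$ of all these parameters is assumed to converge. We write $Q$ for the operator of the limit model and $g^*$ for its maximal gain vector.

FEDERGRUEN and SCHWEITZER [10] showed that (1.1) behaves like the stationary scheme when $\theta(n)$ converges *geometrically*. In that case $x(n)-ng^*$ is asymptotically periodic, and for aperiodic models

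$$\lim_{n\to\infty}\lim_{m\to\infty}\,[Q(n+m-1)\cdots Q(n)x-mg^*]=\lim_{m\to\infty}\,[Q^mx-mg^*].\tag{1.2}$$

They also pointed out that slower convergence can destroy (1.2). Our aim is to determine what takes its place. The following examples indicate the situations we have in mind.

**EXAMPLE 1.** The parameters are analytic functions of a design variable $\alpha$ near $0$, and iteration $n$ uses the value $\alpha_n$. All that is known is that $\alpha_n\downarrow0$. The sequence may pause, jump, and converge as slowly as it likes.

**EXAMPLE 2.** The approximations depend on $n$ through explicit expressions, such as $q+n^{-1/2}c$ or $P+A/\log n$.

**EXAMPLE 3.** There are three states and no rewards. In state 1 one may stay, or use an alternative that leads to state 2 with probability $\alpha$. State 2 moves to the absorbing state 3 with probability $\alpha$. The operator is

$$x\mapsto x+\alpha\,\big((x_2-x_1)^+,\;x_3-x_2,\;0\big).$$

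Let $\alpha_n\downarrow0$ and $x=(0,1,0)$. The double limit in (1.2) is $x$ if $\sum\alpha_n<\infty$. Otherwise the scheme follows the displayed vector field to a rest point, and the double limit is $(e^{-1},0,0)$, as in the classical best-choice problem. So slow convergence can select a new limit, which may be transcendental although the vector field has integer coefficients.

We replace the assumption on the rate by an assumption of *non-oscillation*:

**(H1)** $\sum_n|F(\theta(n+1))-F(\theta(n))|<\infty$ for every bounded semi-algebraic function $F$.

This holds in all three examples. It is preserved when terms of the sequence are repeated or omitted, so it puts no restriction on the speed. Example 2 satisfies the stronger assumption

**(H2)** for large $n$, the components of $\theta(n)$ are the values at $n$ of functions in a common Hardy field (see section 2).

Our results are as follows.

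1. *A product formula* (theorem 1). Consider a semi-algebraic family of operators, nonexpansive in a polyhedral norm and Lipschitz in its parameters. Suppose that the parameters satisfy (H1) and that the limit operator has a bounded orbit. Then a late product depends, up to $o(1)$, only on its length and on finitely many sums $\sum h_\ell(n)$. Each sum is the running time of a non-linear semigroup. The approximation is uniform in the length, except that the last sum must stay bounded if the last semigroup has no rest point.

2. *A series test* (theorem 2). In the same setting, every bounded trajectory is asymptotically periodic. The double limit is then one of finitely many retractions, selected by which of the series $\sum h_\ell(n)$ diverge. It is the stationary one exactly when all of them converge.

3. *Convergence at every speed* (theorem 3). Under (H1), the relative values of (1.1) are asymptotically periodic if the limit model is weakly communicating. If the transition probabilities are exact, the same holds for the suitably centered values of every multichain model.

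4. *The general multichain model* (theorem 4). Under (H2), with no assumption on the chain structure or on boundedness, $x(n)$ differs from the return of one stationary policy by an asymptotically periodic sequence. This extends to games with perfect information. Example 7 shows that (H1) is not sufficient here.

For aperiodic MDP's, "asymptotically periodic" may be replaced by "convergent" in results 3 and 4. We do not obtain rates of convergence.

The stationary theory is due to BROWN [6] and SCHWEITZER and FEDERGRUEN [20]; for perfect information games see KOHLBERG [15]. Hierarchies of time scales are well understood for *uncontrolled, time-homogeneous* chains with a small parameter (CODERCH et al. [7], FREIDLIN and KORALOV [11]). Series tests for uncontrolled non-homogeneous chains appear in HAJEK [13] and NIEMIRO and POKAROWSKI [17]. Assumption (H1) is modelled on conditions that ANILY and FEDERGRUEN [1] used in proving strong ergodicity. Control problems with two time scales were studied by DELEBECQUE and QUADRAT [9], and a single semigroup limit for games with short stages by SORIN and VIGERAL [21].

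We are not aware of an earlier result that covers all time scales of a non-stationary controlled model without ergodicity assumptions. The successive aggregation of states used for uncontrolled chains is not available here, because the relevant transitions depend on the current value vector. We classify value vectors instead, according to how nearly they can be made into fixed points.

Three devices are borrowed. Comparison with semi-algebraic curves goes back to BEWLEY and KOHLBERG [3]; see also BOLTE, GAUBERT and VIGERAL [5]. The double recursion in lemma 3 is that of CRANDALL and LIGGETT [8] and KOBAYASHI [14]. The induction in theorem 4, which splits the alternatives of one state, follows a scheme of GIMBERT and ZIELONKA [12].

Section 2 contains the preliminaries. Sections 3 to 6 prove the four results in the order listed.

## 2. NOTATION AND PRELIMINARIES

A (stationary) policy $f$ selects one alternative in each state. It has reward vectors $q(f;n)$ and transition matrices $P(f;n)\to P(f)$. We write $P_i^kx=\sum_jP_{ij}^kx_j$, and $\mathbf 1$ for the vector of ones. Unless stated otherwise, $\mathbb R^N$ carries the maximum norm.

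A sequence *converges modulo* $J$ if it converges along each residue class modulo $J$. A model is *aperiodic* if the powers of every $P(f)$ converge. This can always be enforced by the data-transformation described in [10]. We recall from [20] that there is an integer $J^*$ such that $Q^nx-ng^*$ converges modulo $J^*$ for all $x$, and that $J^*=1$ for aperiodic models.

A norm is *polyhedral* if its unit ball is a polytope. We use the following known theorem (see LEMMENS and NUSSBAUM [16], section 4.2).

**(P)** For every finite-dimensional space $E$ with a polyhedral norm there is an integer $p=p(E)$ with the following property. If $D\subseteq E$ is closed and $U:D\to D$ is nonexpansive and has a bounded orbit, then $U^{pn}x$ converges for all $x\in D$.

For $\mathbb R^N$ with the maximum norm we denote this integer by $p_N$.

It is convenient to separate the route taken by the parameters from their speed. A path $\theta:[0,\infty)\to\mathbb R^d$, not necessarily continuous, is *non-oscillating* if $F\circ\theta$ has finite variation on some half-line for every bounded semi-algebraic $F:\mathbb R^d\to\mathbb R$. Thus (H1) says that the step path $\theta(\lfloor t\rfloor)$ is non-oscillating. Conversely, if a path is non-oscillating and $t_n$ is nondecreasing with limit $\infty$, then $\theta(t_n)$ satisfies (H1).

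A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. Its members are eventually monotone. Examples are the convergent Puiseux series in $1/t$, and the functions built from $t$ by algebraic operations, $\exp$ and $\log$. Every Hardy field lies in a real closed Hardy field containing $\mathbb R$ (see [2], section 2). By quantifier elimination, the latter is closed under semi-algebraic functions. Hence a path with components in a common Hardy field is non-oscillating.

Fix a non-oscillating path, and let $\mathbb F$ be the set of germs $F\circ\theta$ with $F$ semi-algebraic. Applying the definition to indicator functions, to $F/(1+|F|)$ and to truncations of $F$ gives two facts.

**(F1)** A semi-algebraic set contains $\theta(t)$ either for all large $t$ or for no large $t$. In particular, $\mathbb F$ is an ordered field.

**(F2)** Each element of $\mathbb F$ has a limit in $[-\infty,\infty]$. If the limit is finite, its variation on $[t,\infty)$ tends to $0$ as $t\to\infty$.

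We write $a\prec b$ if $a/b\to0$. Two nonzero germs have the same *order* if their ratio has a finite nonzero limit. The zero germ has an order of its own, the smallest one.

A *curve* is a vector with components in $\mathbb F$. Semi-algebraic operations and selections applied to curves give curves, by the Tarski–Seidenberg theorem and semi-algebraic choice [4].

The next lemma is the reason why only finitely many time scales occur.

**LEMMA 1.** *Let $F(\theta,u)$ be a semi-algebraic function on $\mathbb R^d\times\mathbb R^e$. The germs $F(\theta(\cdot),u)$, $u\in\mathbb R^e$, have only finitely many orders.*

PROOF. The graph of $F$ is described by sign conditions on finitely many polynomials $G_i(\theta,u,z)$. For each $(\theta,u)$, some $G_i(\theta,u,\cdot)$ is a nonzero polynomial that vanishes at $z=F(\theta,u)$. Otherwise all signs would be constant near this $z$, and the graph would contain a vertical interval.

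Fix $u$. By (F1), one index $i$ serves for $\theta(t)$ for all large $t$. Hence $a=F(\theta(\cdot),u)$ satisfies a nontrivial relation $\sum_kc_ka^k=0$ in $\mathbb F$. Its degree is bounded independently of $u$. Its coefficients lie in a fixed finite-dimensional real vector space, namely that of the polynomials in $\theta(\cdot)$ up to a fixed degree. Nonzero germs of distinct orders are linearly independent, so this space contains only finitely many orders.

If $a\ne0$, two nonzero terms $c_ka^k$ and $c_ma^m$ with $k<m$ must have the same order. Then $a$ has the order of $|c_k/c_m|^{1/(m-k)}$, which leaves finitely many possibilities. □

## 3. THE PRODUCT FORMULA

In this section and the next, $E$ is a finite-dimensional space with a polyhedral norm, $\Theta\subset\mathbb R^d$ is compact and semi-algebraic, and $\theta(\cdot)$ is a non-oscillating path in $\Theta$. For each $\theta\in\Theta$ we are given a nonexpansive map $T_\theta:E\to E$. We assume that $(\theta,x)\mapsto T_\theta x$ is semi-algebraic and that

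$$\|T_\theta x-T_{\theta'}x\|\le C(1+\|x\|)\,|\theta-\theta'|.\tag{3.1}$$

The operators of finite MDP's and the Shapley operators of finite zero-sum stochastic games satisfy these assumptions. They do so both on $\mathbb R^N$ and on $\mathbb R^N/\mathbb R\mathbf 1$ with the norm $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$.

Put $T(t)=T_{\theta(t)}$ and $T=\lim_{t\to\infty}T(t)$. We assume that $T$ has a bounded orbit, and fix an integer $J$ such that

$$R_0x=\lim_{n\to\infty}T^{Jn}x$$

exists for all $x$. By (P), the choice $J=p(E)$ is always possible.

A *schedule* is a finite monotone sequence $\sigma=(t_1,\dots,t_m)$. It may be nondecreasing or nonincreasing, and repetitions are allowed. We write $T[\sigma]=T(t_m)\cdots T(t_1)$. The notation $\sigma\to\infty$ means that $\min_it_i\to\infty$, with no restriction on $m$.

**THEOREM 1.** *There exist an integer $r\ge0$, positive germs $1=h_0\succ h_1\succ\dots\succ h_r$ in $\mathbb F$, closed sets*

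$$\{x:T^Jx=x\}=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_r,$$

*and continuous semigroups $\{S_\ell(s)\}_{s\ge0}$ of nonexpansive maps of $V_{\ell-1}$ into itself $(1\le\ell\le r)$, with the following properties.*

(a) *The set of rest points of $S_\ell$ is $V_\ell$. If it is empty, which can happen only for $\ell=r$, all orbits of $S_\ell$ are unbounded. Otherwise all orbits converge, and*

$$R_\ell x=\lim_{s\to\infty}S_\ell(s)R_{\ell-1}x$$

*defines a nonexpansive retraction of $E$ onto $V_\ell$.*

(b) *Put $\tau_\ell(\sigma)=\sum_{i=1}^mh_\ell(t_i)$. For schedules whose length $m$ is a multiple of $J$,*

$$T[\sigma]x=T^mx+\sum_{\ell=1}^r\big[S_\ell(\tau_\ell(\sigma))R_{\ell-1}x-R_{\ell-1}x\big]+o(1)\qquad(\sigma\to\infty).\tag{3.2}$$

*The error is uniform over $x$ in bounded sets. If $V_r\neq\emptyset$, it is uniform over all these schedules. If $V_r=\emptyset$, it is uniform over those for which $\tau_r(\sigma)$ stays below any fixed bound.*

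In particular, reversing a late product changes it only by $o(1)$ within this range. For constant schedules, (3.2) describes a singularly perturbed stationary problem on all of the time scales $1/h_\ell$ at once. In example 1 the elements of $\mathbb F$ are Puiseux series in $\alpha=1/t$, so that $h_\ell\sim c_\ell\alpha^{\rho_\ell}$ with rational exponents $0<\rho_1<\dots<\rho_r$.

We first take $J=1$. The *defect* of a curve $z$ is the germ $\|z(t)-T(t)z(t)\|$. For $y\in E$ and $\delta>0$, define

$$\Delta(y,\delta)(t)=\min_{\|z-y\|\le\delta}\|z-T(t)z\|.$$

These are bounded elements of $\mathbb F$, and by lemma 1 they have finitely many orders. They increase as $\delta$ decreases, so the order of $\Delta(y,\delta)$ is constant for small $\delta$. We call it the *order of $y$*. It is the order of the constant $1$ exactly when $Ty\ne y$.

Let $h_1\succ\dots\succ h_r$ be positive representatives of the nonzero orders of the fixed points of $T$. Put $h_0=1$, $h_{r+1}=0$ and $\tau_{r+1}=0$. For $0\le \ell\le r$, define

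$$V_\ell=\{y:\Delta(y,\delta)\prec h_\ell\text{ for all }\delta>0\}=\{y:\Delta(y,\delta)=O(h_{\ell+1})\text{ for all }\delta>0\}.\tag{3.3}$$

These sets decrease strictly, and $V_0$ is the fixed point set of $T$. Let $D_\ell$ be the set of limits of bounded curves with defect $O(h_{\ell+1})$.

**LEMMA 2.** *Let $0\le\ell\le r$.*

(a) *$V_\ell$ is the closure of $D_\ell$.*

(b) *If $y\in V_\ell$, $\sigma\to\infty$ and $\tau_{\ell+1}(\sigma)\to0$, then $T[\sigma]y\to y$.*

PROOF. (a) Let $y\in V_\ell$. A semi-algebraic choice of a minimizer in $\Delta(y,\delta)$ gives a bounded curve, whose limit is a point of $D_\ell$ within distance $\delta$ of $y$. Conversely, if $y$ is in the closure of $D_\ell$, each ball around $y$ eventually contains a curve with defect $O(h_{\ell+1})$.

(b) By nonexpansiveness we may take $y\in D_\ell$. Let $z$ be a curve with limit $y$ and defect at most $Wh_{\ell+1}$. Put $t_0=\infty$, $z(\infty)=y$, $x_0=y$ and $x_i=T(t_i)x_{i-1}$. Then

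$$\|x_i-z(t_i)\|\le\|x_{i-1}-z(t_{i-1})\|+\|z(t_i)-z(t_{i-1})\|+Wh_{\ell+1}(t_i).\tag{3.4}$$

Since $\sigma$ is monotone, the increments of $z$ add up to at most twice its variation on $[\min_i t_i,\infty)$. By (F2) this tends to $0$. Hence

$$\|T[\sigma]y-y\|\le W\tau_{\ell+1}(\sigma)+o(1),\tag{3.5}$$

which proves the assertion. □

**LEMMA 3.** *Let $1\le\ell\le r$.*

(a) *There is a continuous semigroup $S_\ell$ of nonexpansive maps of $V_{\ell-1}$ such that $T[\sigma]y\to S_\ell(s)y$ whenever $y\in V_{\ell-1}$, $\sigma\to\infty$ and $\tau_\ell(\sigma)\to s<\infty$.*

(b) *Its set of rest points is $V_\ell$.*

PROOF. (a) Write $h=h_\ell$. Let $y\in D_{\ell-1}$ be the limit of a curve $z^0$ with defect at most $Wh$. Fix $\varepsilon>0$ and define $z^1,z^2,\dots$ by

$$(\varepsilon+h)z^k=\varepsilon\,T(t)z^k+h\,z^{k-1}.\tag{3.6}$$

For each large $t$ this is the fixed point equation of a strict contraction. So $z^k$ is uniquely determined, and it is a curve. From (3.6) and nonexpansiveness,

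$$h\|z^k-z^{k-1}\|\le\varepsilon\|z^{k-1}-T(t)z^{k-1}\|,\qquad \varepsilon\|z^k-T(t)z^k\|=h\|z^k-z^{k-1}\|.$$

By induction, $\|z^k-z^{k-1}\|\le W\varepsilon$, and $z^k$ has defect at most $Wh$. Thus $z^k$ has a limit $y_k\in D_{\ell-1}$.

Fix $s\ge0$ and let $L=\lfloor s/\varepsilon\rfloor$. Given a schedule, define $t_0$ and $x_i$ as in lemma 2, and put

$$\eta_i=h(t_i),\qquad b_{i,k}=\|x_i-z^k(t_i)\|,\qquad e_i=\max_{0\le k\le L}\|z^k(t_i)-z^k(t_{i-1})\|.$$

For $i,k\ge1$, equation (3.6) gives

$$(\varepsilon+\eta_i)\big(x_i-z^k(t_i)\big)=\varepsilon\big(T(t_i)x_{i-1}-T(t_i)z^k(t_i)\big)+\eta_i\big(x_i-z^{k-1}(t_i)\big).$$

Therefore, for $k\le L$,

$$(\varepsilon+\eta_i)\,b_{i,k}\le\varepsilon\,(b_{i-1,k}+e_i)+\eta_i\,b_{i,k-1}.\tag{3.7}$$

We claim that

$$b_{i,k}\le W\sqrt{A_{i,k}}+\sum_{\nu\le i}e_\nu,\qquad\text{where}\quad A_{i,k}=\Big(\sum_{\nu\le i}\eta_\nu-k\varepsilon\Big)^2+k\varepsilon^2+\sum_{\nu\le i}\eta_\nu^2.\tag{3.8}$$

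For $i=0$ this follows from $\|y-y_k\|\le Wk\varepsilon$, and for $k=0$ it follows from (3.4). Expanding the squares shows that

$$\varepsilon A_{i-1,k}+\eta_iA_{i,k-1}=(\varepsilon+\eta_i)A_{i,k}.$$

So (3.8) follows by induction from (3.7) and the concavity of the square root.

Now let $\sigma\to\infty$ with $\tau_\ell(\sigma)\to s$. Then $\sum e_\nu\to0$ by (F2), and $\sum\eta_\nu^2\to0$ because $h\to0$. Taking $i=m$ and $k=L$ in (3.8), we obtain

$$\limsup\|T[\sigma]y-y_L\|\le W\sqrt{\varepsilon^2+s\varepsilon}.$$

The point $y_L$ does not depend on the schedules, and $\varepsilon$ is arbitrary. Hence $T[\sigma]y$ converges to a point $S_\ell(s)y\in V_{\ell-1}$ that depends only on $s$ and $y$. Schedules of the required kind exist: repeat a single large $t$ exactly $\lfloor s/h(t)\rfloor$ times.

By nonexpansiveness the convergence extends from $D_{\ell-1}$ to $V_{\ell-1}$, and the limit maps are nonexpansive. Concatenating constant schedules with the same $t$ gives the semigroup law. By (3.5), $\|S_\ell(s)y-y\|\le Ws$ for $y\in D_{\ell-1}$, and continuity follows by density.

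(b) If $\tau_\ell(\sigma)$ stays bounded, then $\tau_{\ell+1}(\sigma)\to0$. So the points of $V_\ell$ are rest points, by lemma 2(b).

Conversely, let $y$ be a rest point. Define a curve $z$ by

$$(1+h)z=T(t)z+hy.$$

Take any bounded curve $z^0$ with defect $O(h)$, and form $z^1$ with $\varepsilon=1$. Then $\|z-z^1\|\le\|y-z^0\|$, so $z$ is bounded.

For fixed $t$, put $m=\lfloor1/h(t)\rfloor$, $x_i=T(t)^iy$ and $\mu(t)=\max_{i\le m}\|x_i-y\|$. Then $\mu(t)\to0$. Otherwise we could choose $t\to\infty$ and $i\le m$ such that $ih(t)$ converges while $x_i$ stays away from $y$, contradicting (a). As in (3.7),

$$(1+h)\|x_i-z\|\le\|x_{i-1}-z\|+h\|x_i-y\|.$$

Summing over $i$ gives $h\sum_{i=1}^m\|x_i-z\|\le2\mu$, and hence $hm\|y-z\|\le3\mu$. Thus $z\to y$. The defect of $z$ equals $h\|y-z\|\prec h$, so $y\in V_\ell$ by (3.3). □

PROOF OF THEOREM 1. We continue with $J=1$.

(a) If $V_\ell\ne\emptyset$, all orbits of $S_\ell$ are bounded. Suppose conversely that one orbit is bounded, and let $y\in V_{\ell-1}$. By (P), $S_\ell(pn)y$ converges to a point $y^*$ fixed by $S_\ell(p)$. For each integer $k\ge1$, the point $y^*$ is periodic for $S_\ell(p/k)$. Applying (P) to that map gives $S_\ell(p^2/k)y^*=y^*$. By continuity $y^*$ is a rest point. Since $\|S_\ell(s)y-y^*\|$ is nonincreasing in $s$, the whole orbit converges to $y^*$. This proves (a).

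(b) Put $S_0(s)=T^s$ for integers $s\ge0$, and let $R_{-1}$ be the identity. For fixed $x$ and sequences of schedules $\sigma\to\infty$, we prove two statements.

$(A_\ell)$ If $\tau_\ell(\sigma)\to s<\infty$, and either $\ell=0$ or $\tau_{\ell-1}(\sigma)\to\infty$, then $T[\sigma]x\to S_\ell(s)R_{\ell-1}x$.

$(B_\ell)$ If $V_\ell\ne\emptyset$, $\tau_\ell(\sigma)\to\infty$ and $\tau_{\ell+1}(\sigma)\to0$, then $T[\sigma]x\to R_\ell x$.

Since $\tau_0$ is the length of the schedule, $(A_0)$ follows from (3.1).

*$(A_\ell)$ implies $(B_\ell)$.* Fix an integer $s\ge1$. Let $\sigma'$ be the shortest initial segment of $\sigma$ with $\tau_\ell(\sigma')\ge s$, and let $\sigma''$ be the remainder. Then $\tau_\ell(\sigma')\to s$. If $\ell\ge1$, also $\tau_{\ell-1}(\sigma')\to\infty$, because $h_\ell\prec h_{\ell-1}$. So $T[\sigma']x\to S_\ell(s)R_{\ell-1}x$. By lemma 2(b), $T[\sigma'']R_\ell x\to R_\ell x$. Hence

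$$\limsup\|T[\sigma]x-R_\ell x\|\le\|S_\ell(s)R_{\ell-1}x-R_\ell x\|,$$

and the right side tends to $0$ as $s\to\infty$.

*$(B_{\ell-1})$ implies $(A_\ell)$.* Choose numbers $M=M(\sigma)\le\tau_{\ell-1}(\sigma)$ that tend to infinity so slowly that $M\max_i[h_\ell(t_i)/h_{\ell-1}(t_i)]\to0$. Let $\sigma'$ be the shortest initial segment with $\tau_{\ell-1}(\sigma')\ge M$. Then $\tau_\ell(\sigma')\to0$, so $T[\sigma']x\to R_{\ell-1}x$. Now apply lemma 3(a) to the remainder of $\sigma$.

Take any sequence $\sigma\to\infty$ admitted in (b), and pass to a subsequence along which every $\tau_\ell(\sigma)$ has a limit in $[0,\infty]$. If $\ell\le r$ is the first index with a finite limit, then $(A_\ell)$ applies, and all later clocks tend to $0$. If there is no such index, then $(B_r)$ applies. In both cases the right side of (3.2) telescopes in the limit to the value given by that statement. This proves (3.2) uniformly over the schedules. The left side and the explicit terms on the right are Lipschitz in $x$, with constants independent of $\sigma$. So the error is also uniform on bounded sets.

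Finally let $J>1$. The family $U_\theta=T_\theta^J$ satisfies our assumptions with $J=1$, so the theorem holds for it. Cut $\sigma$ into blocks of length $J$, and let $\sigma'$ consist of the first entries of the blocks. By (3.2) for $U$, the partial products of $U[\sigma']$ applied to $x$ are uniformly bounded. We compare the two products block by block at these points, using (3.1) and nonexpansiveness. This bounds $\|T[\sigma]x-U[\sigma']x\|$ by a constant times the variation of $\theta$ on $[\min_it_i,\infty)$, which tends to $0$.

In the same way, $\tau_\ell(\sigma')-\tau_\ell(\sigma)/J\to0$ by (F2). Moreover $\|S_\ell(s+\delta)y-S_\ell(s)y\|\le\|S_\ell(\delta)y-y\|$, which tends to $0$ with $\delta$, uniformly for $y$ in compact sets. Replacing $S_\ell(s)$ by $S_\ell(s/J)$ therefore gives the theorem for $T$. □

## 4. THE SERIES TEST

Let $t_n$ be any nondecreasing sequence tending to infinity, and put $T_n=T(t_n)$. A *trajectory* is a sequence that satisfies

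$$u(n+1)=T_nu(n)+e(n),\qquad\sum_n\|e(n)\|<\infty.$$

Any two trajectories stay at a bounded distance from each other. The objects in theorem 1 do not depend on $\{t_n\}$. The speed enters the next theorem only through one index.

**THEOREM 2.** *Under the assumptions of section 3, let $\ell$ be the largest index in $\{0,\dots,r\}$ for which $\sum_nh_\ell(t_n)=\infty$.*

(a) *If $V_\ell\ne\emptyset$, every trajectory converges modulo $J$, and its limits lie in $V_\ell$.*

(b) *If $V_\ell\ne\emptyset$, then for all $x$*

$$\lim_{n\to\infty}\lim_{m\to\infty}T_{n+mJ-1}\cdots T_nx=\lim_{n\to\infty}\lim_{m\to\infty}T_n\cdots T_{n+mJ-1}x=R_\ell x,\tag{4.1}$$

*and the inner limits exist for every $n$.*

(c) *If $V_\ell=\emptyset$, every trajectory is unbounded.*

(d) *The first double limit in (4.1) exists and equals the stationary limit $R_0x$ for all $x$ if and only if $r=0$ or $\sum_nh_1(t_n)<\infty$.*

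PROOF. Let $\sigma_{n,m}$ be the schedule $(t_n,\dots,t_{n+mJ-1})$ or its reverse. For fixed large $n$, the clocks $\tau_0,\dots,\tau_\ell$ tend to infinity with $m$. The remaining clocks tend to $0$ as $n\to\infty$, uniformly in $m$. If $V_\ell\ne\emptyset$, formula (3.2) therefore gives, for every bounded set $B$,

$$\lim_{n\to\infty}\ \sup_{x\in B}\ \limsup_{m\to\infty}\|T[\sigma_{n,m}]x-R_\ell x\|=0.\tag{4.2}$$

(a) By (4.2), some trajectory is bounded along a residue class. Since $T_n0$ is bounded, this trajectory is bounded, and hence all trajectories are. Taking $x=u(n)$ in (4.2), we find

$$\limsup_{m\to\infty}\|u(n+mJ)-R_\ell u(n)\|\to0\qquad(n\to\infty).$$

So each residue class has a single limit point, and it lies in the closed set $V_\ell$.

(b) The first inner limit exists by (a). For the second, take $n'>n$ with $n'\equiv n \pmod J$, and factor out the nonexpansive map $T_n\cdots T_{n'-1}$. By (4.2) at $n'$, the sequence is bounded, and the diameter of its set of limit points is at most a quantity that tends to $0$ as $n'\to\infty$. So it converges. Both outer limits now follow from (4.2).

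(c) Here $\ell=r\ge1$. Suppose that a trajectory is bounded; we may take $e(n)=0$. Let $u(n)\to x$ along a subsequence. Given $s>0$, choose $m=m(n)$ such that $\tau_r(\sigma_{n,m})\to s$. The earlier clocks then tend to infinity. By (3.2), $u(n+mJ)\to S_r(s)R_{r-1}x$ along the subsequence. Thus $S_r$ has a bounded orbit, contradicting theorem 1(a).

(d) This follows from (b) and (c), since the retractions have distinct ranges. □

**COROLLARY.** *Even if $T$ is not assumed to have a bounded orbit, every bounded trajectory converges modulo $p(E)$.*

PROOF. The set of limit points of a bounded trajectory is nonempty, bounded and invariant under $T$. So $T$ has a bounded orbit, and theorem 2 applies with $J=p(E)$. □

These results apply in particular to stochastic games with simultaneous moves. The second product in (4.1) is the value of a problem whose parameters converge in calendar time. In example 3 we have $r=1$, $h_1=\alpha$, $V_0=\mathbb R^3$ and $V_1=\{x:x_1\ge x_2=x_3\}$.

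## 5. THE UNDISCOUNTED MODEL AT ARBITRARY SPEED

The values in (1.1) usually grow linearly, so they must be centered before the corollary can be used. In the next lemma, "opt" stands for either max or min, and the choice may depend on the state.

**LEMMA 4.** *Let $u(n)$ be a bounded sequence in $\mathbb R^N$ such that, for large $n$,*

$$u(n+1)_i=\operatorname*{opt}_{k\in K(i)}\big[b_i^k(n)+P_i^k(n)u(n)\big]+e(n)_i,\qquad\sum_n\|e(n)\|<\infty.$$

*Suppose that each sequence $b_i^k(n)$ is either bounded or tends to $\pm\infty$, and that the bounded ones and the transition probabilities jointly satisfy* (H1)*. Then $u(n)$ converges modulo $p_N$. If only maxima occur and the limit transition law is aperiodic, $u(n)$ converges.*

PROOF. Since $u(n)$ is bounded, an alternative with $|b_i^k(n)|\to\infty$ does not attain the optimum for large $n$. Delete these alternatives and apply the corollary.

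In the second case, the limit operator belongs to an aperiodic MDP. It has a bounded orbit, so its gain is zero. By [20] we may take $J=1$ in theorem 2. □

A model is *weakly communicating* if there is a set of mutually accessible states outside which all states are transient under every policy. Let $g(n)$ be the maximal gain vector of the stationary MDP with parameters $\theta(n)$.

**THEOREM 3.** *Assume* (H1)*.*

(a) *If the limit model is weakly communicating, the relative values $x(n)-x(n)_1\mathbf 1$ converge modulo $J^*$. Theorems 1 and 2 hold on $\mathbb R^N/\mathbb R\mathbf 1$ with $J=J^*$ and $V_r\ne\emptyset$.*

(b) *If in addition $J^*=1$, the limit $v$ of the relative values satisfies $Qv=v+g^*$, and $x(n+1)-x(n)\to g^*$. For large $n$, every policy that attains the maxima in (1.1) is maximal gain in the limit model.*

(c) *If the transition probabilities do not depend on $n$, then for any chain structure $x(n)-\sum_{m<n}g(m)$ converges modulo $p_N$. It converges if the model is aperiodic.*

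PROOF. (a) Put $\hat Qx_i=\max_kP_i^kx$, and suppose that $\hat Qx=x$. The set of states where $x$ is minimal is closed under all alternatives, so it contains the communicating set. The set where $x$ is maximal is closed under a maximizing policy, so it meets the communicating set. Hence $x$ is constant. In particular $g^*$ is constant, and $J=J^*$ is admissible on the quotient space.

By homogeneity and compactness, $\|\hat Qx-x\|\ge c\operatorname{sp}(x)$ for some $c>0$. Also $\|Q(n)x-\hat Qx\|\le C+o(1)\operatorname{sp}(x)$, uniformly in $x$. With $d_n=\|x(n+1)-x(n)\|$, it follows for large $n$ that

$$\operatorname{sp}(x(n))\le C_1(1+d_n).$$

Consequently

$$d_{n+1}\le d_n+\|Q(n+1)x(n)-Q(n)x(n)\|\le d_n+C_2|\theta(n+1)-\theta(n)|\,(1+d_n).$$

The parameters have finite variation, so $d_n$ and $\operatorname{sp}(x(n))$ are bounded. Convergence modulo $J^*$ now follows from theorem 2.

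The same argument applies if the terms $\theta(n)$ are repeated so often that the series for $h_r$ diverges. By theorem 2(c), this shows that $V_r\ne\emptyset$.

(b) The limit is a fixed point in the quotient space. So $Qv-v$ is a constant vector, which must be $g^*$. Hence $x(n+1)-x(n)\to Qv-v=g^*$. A policy that attains the maxima infinitely often satisfies $q(f)+P(f)v=v+g^*$ in the limit model, and therefore has gain $g^*$.

(c) Every finite MDP has a policy whose gain $g$ and bias $v$ solve the optimality equations

$$\max_{k\in K(i)}P_i^kg=g_i,\qquad\max_{k\in L(i)}[q_i^k+P_i^kv]=v_i+g_i,$$

where $L(i)=\{k:P_i^kg=g_i\}$ (PUTERMAN [19], chapters 9 and 10). By (F1), the same policy and the same sets $L(i)$ serve for all $\theta(n)$ with $n\ge n_0$. Its gain $g(n)$ and its bias $v(n)$ are fixed linear functions of the rewards, so they have finite variation.

Add $Mg(n_0)$ to every $v(n)$, with $M$ large. This preserves the second equation, and it makes the alternatives outside $L(i)$ inferior for all $n\ge n_0$. Thus $Q(n)v(n)=v(n)+g(n)$, with the maxima attained in the sets $L(i)$.

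Put $G(n)=\sum_{n_0\le m<n}g(m)$. Since $P_i^kG(n)\le G(n)_i$, with equality for $k\in L(i)$, we obtain

$$Q(n)\big(v(n)+G(n)\big)=v(n)+G(n+1).$$

Hence $\|x(n)-v(n)-G(n)\|$ increases by at most $\|v(n+1)-v(n)\|$ in one step. So $x(n)-G(n)$ is bounded.

Before using lemma 4, we remove the summable part of $g(n)$. On the real vector space spanned by the $N$ sequences $\{g(n)_i\}_{n\ge n_0}$, choose a linear projection whose kernel consists of the absolutely summable members. Apply it to each component of $g$, and call the result $\hat g$. Then $g-\hat g$ is absolutely summable, and $\hat g(n)$ is a fixed linear function of $g(n)$.

The bounded sequence $u(n)=x(n)-\sum_{n_0\le m<n}\hat g(m)$ satisfies the recursion of lemma 4 with

$$b_i^k(n)=q_i^k(n)-\hat g(n)_i+\sum_{n_0\le m<n}\big[P_i^k\hat g(m)-\hat g(m)_i\big].$$

The sequence $P_i^kg(m)-g(m)_i$ is nonpositive. If it is summable, its projection is zero and the last sum vanishes. Otherwise the last sum tends to $-\infty$. Lemma 4 now gives the assertion. □

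The next example shows that the dimension of $V_\ell$ need not drop from one level to the next.

**EXAMPLE 4.** There are two states, each with three ways of moving to the other: with probability $1$ at cost $1$, with probability $\alpha$ at cost $\alpha/2$, or with probability $\alpha^2$ at no cost. For $d=x_1-x_2\ge0$ and small $\alpha$, one iteration gives

$$d\mapsto d-\alpha^2d-\max\{d-1,\ \alpha(d-\tfrac12),\ \alpha^2d\},$$

and the case $d\le0$ is symmetric. From (3.3) we read off $h_1=\alpha$, $h_2=\alpha^2$ and

$$V_0=[-1,1],\qquad V_1=[-\tfrac12,\tfrac12],\qquad V_2=\{0\}.$$

Let $\alpha_n\downarrow0$ and start from $d=1$. The double limit is $1$ if $\sum\alpha_n<\infty$. It is $\frac12$ if $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. It is $0$ if $\sum\alpha_n^2=\infty$.

Assumption (H1) cannot be weakened to monotonicity of the individual parameters.

**EXAMPLE 5.** In each of two states one may switch to the other at cost $1$, or stay. For large $n$, staying earns $(2+\sin\log\log n)/\sqrt n$ in state 1 and $2/\sqrt n$ in state 2. Both rewards eventually decrease, the model is communicating, and $J^*=1$.

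Put $d(n)=x(n)_1-x(n)_2$ and $a_n=n^{-1/2}\sin\log\log n$. If $d(n)$ had a limit smaller than $1$, state 2 would eventually never switch, and so $d(n+1)-d(n)\ge a_n$. If it had a limit larger than $-1$, the reverse inequality would eventually hold. The sums of $a_n$ over late intervals are unbounded above and below, so both cases are impossible. Hence $d(n)$ does not converge.

## 6. THE GENERAL MULTICHAIN MODEL

We now allow any chain structure together with moving transition probabilities. We also allow the maximum in (1.1) to be replaced by a minimum in some of the states. The scheme then computes the values of a stochastic game with perfect information, and a policy consists of a stationary strategy for each player. The return of a policy $f$ is defined by

$$x_f(n+1)=q(f;n)+P(f;n)x_f(n),\qquad x_f(0)=x(0).$$

We need the following theorem of ASCHENBRENNER, VAN DEN DRIES and VAN DER HOEVEN ([2], theorem A and corollary 12.13): *every differential polynomial in one variable of odd degree over a Hardy field has a zero in a Hardy field extension.*

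Every Hardy field lies in a maximal one $H$, and $H$ contains $\mathbb R$ and $t$. By the quoted theorem, every monic scalar linear differential equation over $H$ has a solution in $H$. The cyclic vector lemma ([18], chapter 2) transforms a linear system over $H$ into such an equation. Hence

**(L)** every system $y'=Ay+b$ with coefficients in $H$ has a solution in $H^N$.

**THEOREM 4.** *Assume* (H2)*. For every MDP, and every game with perfect information, there is a policy $f$, independent of $x(0)$, such that:*

(a) *$x(n)-x_f(n)$ is bounded. In a game, restricting either player to his part of $f$ changes the values $x(n)$ by a bounded amount.*

(b) *$x(n)-x_f(n)$ converges modulo $p_N$. For an MDP whose limit model is aperiodic, it converges.*

(c) *$x(n)/n$ converges.*

PROOF. Let $H$ be a maximal Hardy field containing the parameters. The eventual sign of a member of $H$ is determined by its values at the integers. So the $P_{ij}^k(t)$ are transition probabilities for all large real $t$, and $Q(t)$ acts on $H^N$. It is monotone and commutes with the addition of multiples of $\mathbf 1$.

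Call $w\in H^N$ with $w=O(t)$ a *supersolution* if

$$w'+w\ge Q(t)w$$

for large $t$, and a *subsolution* if the reverse inequality holds.

If $w\in H^N$ and $w=O(t)$, each component of $w'$ is eventually monotone and has a finite limit. By the mean value theorem,

$$\sum_n\|w(n+1)-w(n)-w'(n)\|<\infty.\tag{6.1}$$

Induction on $n$ then shows that, for every subsolution $u$ and every supersolution $w$,

$$u(n)-O(1)\le x(n)\le w(n)+O(1).\tag{6.2}$$

We claim that *there are a supersolution $w$ and a subsolution $u$ with $w\le u$*. The proof is by induction on the total number of alternatives.

If every state has a single alternative, (L) gives a solution $y\in H^N$ of $y'+y=q(t)+P(t)y$. Gronwall's inequality, applied to $e^t\|y(t)\|$, shows that $y=O(t)$. Take $u=w=y$.

Suppose next that a maximizing state $i$ has at least two alternatives. Split $K(i)$ into two nonempty parts. This gives two smaller models, with operators $Q^1$ and $Q^2$. By induction they have pairs $w^1\le u^1$ and $w^2\le u^2$. Put $z=w^1_i-w^2_i\in H$. After interchanging the two models if necessary, we have $z'\ge0$. Then

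$$\tilde w=w^2+z\mathbf 1$$

is a supersolution for $Q^2$, and $\tilde w_i=w^1_i$. Let $w$ be the componentwise minimum of $w^1$ and $\tilde w$ in the ordered field $H$.

In a state $j\ne i$ the three operators agree, and the germ $w_j$ equals $w^1_j$ or $\tilde w_j$. By monotonicity, $w_j'+w_j\ge(Q(t)w)_j$. In state $i$ the germ $w_i$ equals both $w_i^1$ and $\tilde w_i$, so

$$w_i'+w_i\ge\max\{(Q^1(t)w^1)_i,\ (Q^2(t)\tilde w)_i\}\ge(Q(t)w)_i.$$

Thus $w$ is a supersolution for the full model. Since $Q^1\le Q$, the vector $u=u^1$ is a subsolution for the full model, and $w\le w^1\le u$.

If the state $i$ that is split is a minimizing state, put $z=u^1_i-u^2_i$ and label the models so that $z'\le0$. The same argument shows that $u=\max(u^1,u^2+z\mathbf 1)$ is a subsolution. Also $w=w^1$ is a supersolution, and $w\le u^1\le u$. This proves the claim.

(a) By (6.2) and the claim, $x(n)-u(n)$ and $w(n)-u(n)$ are bounded. In each maximizing state, let $f(i)$ attain the maximum in $(Q(t)u)_i$ for all large $t$. In each minimizing state, let $f(i)$ attain the minimum in $(Q(t)w)_i$ for all large $t$. Such alternatives exist because $H$ is ordered.

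Restrict one player, or both, to $f$. Then $u$ remains a subsolution: restricting the maximizer leaves $Q(t)u$ unchanged, and restricting the minimizer can only increase it. Similarly, $w$ remains a supersolution. Applying (6.2) to the restricted models proves (a).

(b) By (6.1), the bounded sequence $x(n)-u(n)$ satisfies the recursion of lemma 4 with

$$b_i^k=q_i^k+P_i^ku-u_i-u_i'\in H.$$

Each of these germs is bounded or tends to $\pm\infty$. They lie in one Hardy field with the transition probabilities, so (H1) holds for them. Lemma 4 therefore applies to $x(n)-u(n)$. In the same way it applies to $x_f(n)-u(n)$. Subtracting the two sequences gives (b).

(c) By (a), $x(n)/n$ has the same limit as $u(t)/t$, which is a bounded element of $H^N$. □

The proof tolerates additional errors $\delta q(n)$ and $\delta P(n)$ in a model satisfying (H2), provided that $\sum_n(|\delta q(n)|+n|\delta P(n)|)<\infty$. Indeed $x(n)=O(n)$, so such errors add only summable terms in the derivation of (6.2) and in lemma 4. Geometrically convergent parameters are the case in which the Hardy field part is constant.

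The policy in theorem 4 need not be maximal gain in the limit model, nor in any of the approximating models.

**EXAMPLE 6.** From an initial state one moves, once and for all, to one of three states. Their rewards are $3$, $2$ and $1$. They fall into an absorbing state with reward $0$ with probabilities $(n+1)^{-1/2}$, $(n+1)^{-2}$ and $0$, respectively.

The limit model chooses the first state. Every stationary model with parameters $\theta(n)$ chooses the third. In the scheme (1.1), however, the three values are $O(\sqrt n)$, $2n-O(\log n)$ and $n+O(1)$. So $f$ chooses the second state.

Our last example shows that theorems 3 and 4 cannot be merged. In a multichain model with moving transition probabilities and an irregular speed, there may be no valid centering at all.

**EXAMPLE 7.** States 1, 2 and 3 are absorbing, with rewards $1$, $0$ and $0$. State 4 has reward $0$ and two alternatives. The first leads to state 3. The second leads to state 1 with probability $\alpha_n$, and to state 2 otherwise. Put

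$$\alpha_n=\frac1{m\,(m!)^2}\qquad\text{for }(m!)^2\le n<((m+1)!)^2,\quad m\ge1.$$

Then $\alpha_n\downarrow0$, so (H1) holds.

If $x(0)=0$, then $x(n+1)_4=n\alpha_n$. If $x(0)$ is the third unit vector, then $x(n+1)_4=\max(n\alpha_n,1)$. The difference is $(1-n\alpha_n)^+$, which has both $0$ and $1$ as limit points along every residue class. Hence there is no sequence $c(n)$ and no integer $J$ such that $x(n)-c(n)$ converges modulo $J$ for all starting vectors.
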